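\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newtheorem{nn}{}[section]
\newtheorem{lemma}[nn]{Lemma}
\newtheorem{theorem}[nn]{Theorem}
\newtheorem{corollary}[nn]{Corollary}
\newtheorem{proposition}[nn]{Proposition}
\newtheorem{definition}[nn]{Definition}
\newtheorem{obs}[nn]{Observation}
\newtheorem{remark}[nn]{Remark}
\numberwithin{equation}{section}

\title{Scanning integer points with convex covers: A polynomially competitive algorithm for integer programming over compact sets in fixed dimension}
\author{Claude}
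\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of finding the lexicographically smallest optimal solution of $\min\{cx:x\in S\cap\Z^n\}$. Here $n$ is fixed and $S\subseteq[-R,R]^n$ is an arbitrary compact set, given by an oracle that minimizes linear functions over intersections of $S$ with polyhedra. Each instance has a covering number $\kappa$, and every deterministic algorithm that is correct for all such sets makes at least $\kappa-1$ oracle calls on that instance. We give a single algorithm that solves every instance in oracle time polynomial in $\kappa$ and $\log R$, without knowing $\kappa$ or any structure of $S$. When only oracle calls are counted and powers of $\log R$ are ignored, we show that for $n\ge3$ the best possible exponent of $\kappa$ lies between $\lfloor(n-1)^2/4\rfloor$ and $n^2+n+1$.
\end{abstract}

\section{Introduction}

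Most methods for integer nonlinear programming reduce the problem to a sequence of continuous ones. Conforti, De Santis, Di Summa and Rinaldi~\cite{CDDR} showed that such a reduction can be carried out by cutting planes without any convexity. They consider
\begin{equation}\label{eq:problem}
\min\{cx:x\in S\cap\Z^n\},
\end{equation}
where $S$ is any compact set, and assume only an oracle that minimizes a linear function over $S\cap P$ for a given polyhedron $P$. Their algorithm scans the integer points in a lexicographic order that refines the objective, and stops at the first feasible one. The length of the scan depends on a lattice basis chosen in advance, and can be exponential in the logarithm of the diameter of $S$ even in the plane.

In this paper we ask how many continuous problems a given instance really requires, and whether one algorithm can come close to this number on all instances. We answer both questions when $n$ is fixed and a box $[-R,R]^n$ containing $S$ is known. The required output is the one produced in~\cite{CDDR}: the lexicographically smallest feasible integer point $x^*$, or the statement that there is none.

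Let $\kappa$ be the least number of convex sets that cover the integer points of the box and contain no point of $S$ preceding $x^*$. It is easy to show that, up to a constant factor, $\kappa$ is the number of calls made by the best algorithm \emph{for the instance at hand}. The competitors are all deterministic oracle algorithms that are correct for every compact set. They include the algorithm of~\cite{CDDR} with the best basis, and branch-and-bound with the best disjunctions and node order, all chosen with hindsight. We prove the following.
\begin{itemize}
\item One algorithm solves every instance with a number of calls, and an amount of further computation, polynomial in $\kappa$ and $\log R$ (Theorem~\ref{thm:main}). This is the main result.
\item With unrestricted computation, $\kappa^{n^2+n+1}(\log R)^{O(1)}$ calls suffice (Theorem~\ref{thm:upper}). For $n\ge3$ the exponent of $\kappa$ cannot be brought below $\floor{(n-1)^2/4}$ (Theorem~\ref{thm:lower}).
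\end{itemize}
The first statement is a polynomial form of instance optimality in the sense of Fagin, Lotem and Naor~\cite{FLN}. It characterizes the classes of instances that a general-purpose oracle algorithm can solve with polynomially many calls: they are the classes on which $\kappa$ is polynomially bounded, and the same algorithm works for all of them.

\smallskip

In fixed dimension, polynomial algorithms are known for polyhedra (Lenstra~\cite{Lenstra}), for convex semialgebraic sets (Khachiyan and Porkolab~\cite{KP}), for concave minimization over polytopes~\cite{CHKM,Hartmann} and, recently, for indefinite quadratic minimization over polytopes (see Ari and Hildebrand~\cite{AH}). On the other hand, quartic minimization is NP-hard in the plane~\cite{DHKW}. Each of these algorithms is designed for its own class. For convex sets, short optimality certificates and worst-case oracle bounds are also well studied; see~\cite{BOW,Basu}.

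The work closest to ours is that of Del Pia, Hildebrand, Weismantel and Zemmer~\cite{DHWZ} and of Hildebrand and G\"o{\ss}~\cite{HG}. They solve nonconvex problems from a subdivision into polyhedra on each of which $S$ or its complement is convex, and they construct such subdivisions for particular classes of sets. For our algorithm it is enough that a small subdivision exists. More generally, it is enough that a small cover exists, even if its members overlap, are curved and have no short description. We know of no earlier guarantee of this kind for integer programming.

The proof has two parts. We first show that every cover can be shrunk to one made of polytopes with few vertices. This uses the reflection argument of Hayes and Larman~\cite{HL} and Cook et al.~\cite{CHKM}, together with the quantitative Helly theorem~\cite{BKP}. We then find a usable cover by trial and error, with techniques from learning theory: the cutting plane approach to learning a halfspace~\cite{MT}, its use for many unknown halfspaces at once~\cite{BBK}, and the halving algorithm with sampled majorities~\cite{Littlestone,BCGKT}.

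\medskip

Section~\ref{sec:covers} develops the properties of convex covers, and Section~\ref{sec:alg} contains the algorithm. The exponent of $\kappa$ is studied in Section~\ref{sec:calls}. Section~\ref{sec:comp} compares the algorithm with lex-cuts and with methods for structured sets. Extensions and limitations are discussed in Section~\ref{sec:conc}.

\section{Convex covers and certificates}\label{sec:covers}

Throughout, $n$ is fixed and all implicit constants, including those in exponents, depend only on $n$. Logarithms are in base 2. We fix an integer $R\ge2$ and write $B:=[-R,R]^n$ and $Z:=B\cap\Z^n$.

We may assume that $c$ is a primitive integer vector. Let $c^1=c,c^2,\dots,c^n$ be any lattice basis of $\Z^n$. We write $x\prec y$ if the first nonzero number among $c^1(y-x),\dots,c^n(y-x)$ is positive, and we call the least point of a set its \emph{lex-min} point. For every $y$, the sets $\{x:x\prec y\}$, $\{x:x\preceq y\}$ and their complements are convex.

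\subsection{The covering number of an instance}

An instance is a compact set $S\subseteq B$. A \emph{call} specifies a polyhedron $P$ and a vector $g$. The oracle returns some minimizer of $gx$ over $S\cap P$, or reports that this set is empty. The lex-min point of $S\cap P$ is obtained with $n$ calls, by minimizing $c^1x,\dots,c^nx$ in turn.

An \emph{oracle algorithm} is a deterministic procedure that knows $R$ and the basis, and accesses $S$ only through calls. For every compact $S\subseteq B$ and all valid answers, it must return the lex-min point $x^*$ of $S\cap\Z^n$ or report infeasibility. When $S\cap\Z^n=\emptyset$, we agree that $x\prec x^*$ holds for all $x$. Define
\[S^\prec:=\{x\in S:x\prec x^*\}.\]

\begin{definition}
A \emph{cover} is a finite family of convex sets whose union contains $Z$. A \emph{certificate} for $S$ is a cover whose members are disjoint from $S^\prec$. The least number of members of a certificate is denoted by $\kappa=\kappa(S)$.
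\end{definition}

The singletons of $Z$ form a certificate, so $\kappa$ is finite. The \emph{free region} of a call $(P,g)$ is $\{x\in P:gx<gs\}$ if the oracle returns $s$, and is $P$ otherwise. It is convex and disjoint from $S$. The answer remains valid if a point outside the free region is added to $S$.

\begin{proposition}\label{prop:kappa}
For every instance $S$, every oracle algorithm makes at least $\kappa(S)-1$ calls on $S$, and some oracle algorithm makes at most $n\kappa(S)$ calls on $S$.
\end{proposition}

\begin{proof}
Take the free regions of a run on $S$, together with $\{x:x\succeq x^*\}$. Suppose that some $z\in Z$ lies in none of these sets. Then the same run is valid for $S\cup\{z\}$, for which the correct output is $z\prec x^*$. This is impossible, so the sets form a certificate.

Conversely, let $C_1,\dots,C_\kappa$ be a certificate for $S$. Consider the algorithm that computes the lex-min point of its input within each $\conv(C_k\cap Z)$. If there is no such point it reports infeasibility, and if the least one is integer it returns it. Otherwise it tests all points of $Z$. This algorithm is always correct, and the last case does not occur on $S$.
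\end{proof}

\subsection{Simplifying a cover}

A \emph{grid polytope} is the convex hull of a nonempty subset of $Z$. Cramer's rule, applied to its affine hull and its facets, gives the following.

\begin{obs}\label{obs:cramer}
A grid polytope with $v$ vertices is defined by $O(v^n)$ inequalities $ax+b\ge0$ with integer coefficients of absolute value at most $R^{O(1)}$.
\end{obs}

Replacing each member $C$ of a cover by $\conv(C\cap Z)$ does not make the cover simple: for a disk, the number of vertices is already a power of $R$. We will use the fact that the points outside $C$ are also covered by few convex sets.

We need two classical results. By John's theorem (see~\cite{Barvinok}), every convex body in $\R^d$ contains an ellipsoid whose $d$-fold dilate about its center contains the body. By the theorem of B\'ar\'any, Katchalski and Pach~\cite{BKP}, there is a constant $\gamma\ge1$ with the following property. For $1\le d\le n$, every nonempty finite family of compact convex sets in $\R^d$ has at most $2d$ members whose intersection has at most $\gamma$ times the volume of the intersection of the whole family.

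\begin{lemma}\label{lem:sequence}
Let $\mathcal G$ be a family of $M$ closed convex sets in $\R^n$, one of which is $\R^n$, and let $G(x)$ be the intersection of the members that contain $x$. Let $z^1,\dots,z^N$ be distinct integer points such that, for every $i$, the only integer point of $G(z^i)\cap\conv\{z^i,\dots,z^N\}$ is $z^i$. Then $N=O(M^{n^2+n})$.
\end{lemma}

\begin{proof}
Put $\varepsilon:=n^{-2n}/\gamma$ and $q:=\ceil{2n/\varepsilon}$. The hypothesis is inherited by subsequences, so at the cost of a factor $q^n$ we may assume that all the points are congruent modulo $q$. We show by induction that $N\le M^{d^2+d}$, where $d$ is the dimension of their affine hull $L$. This is clear for $d=0$, so let $d\ge1$.

Write $P_i:=\conv\{z^i,\dots,z^N\}$ and $K_i:=G(z^i)\cap P_i$. Apply the theorem of~\cite{BKP} in $L$ to the sets $G\cap P_i$ with $z^i\in G\in\mathcal G$. We obtain a set $G_i\supseteq G(z^i)$, the intersection of at most $2d$ members of $\mathcal G$, such that
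\[\vol(G_i\cap P_i)\le\gamma\vol(K_i).\]
Group the points according to $G_i$. There are at most $M^{2d}$ groups.
\smallskip

\noindent{\bf Claim:} {\em No group affinely spans $L$.}

\noindent Suppose one does, and let $i$ be its smallest index. Then $K':=G_i\cap P_i$ contains the whole group, so $K'$ and $K_i\subseteq K'$ have positive volume. Choose affine coordinates in $L$ in which $K'$ contains the unit ball and lies in a ball of radius $d$. By John's theorem, $K_i$ contains an ellipsoid whose semi-axes have product at least $d^{-d}/\gamma$. Each semi-axis is at most $d$, so each is at least $d^{1-2d}/\gamma$. Hence $K_i$ contains a translate of $\varepsilon K'$.

Since the points are congruent modulo $q$, the set $K'$ contains a translate of $\conv\{0,qu^1,\dots,qu^d\}$ for some linearly independent integer vectors $u^j$. As $\varepsilon q\ge2d$, the set $K_i$ contains a translate of $\{\sum_j\lambda_ju^j:0\le\lambda_j\le2\}$. This translate lies in $L$, so it contains at least two points of $z^i+\sum_j\Z u^j$. This contradicts the hypothesis and proves the claim.
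\smallskip

By induction, $N\le M^{2d}M^{(d-1)^2+(d-1)}=M^{d^2+d}$.
\end{proof}

\begin{lemma}\label{lem:uncovered}
Let $C_1,\dots,C_m$ be convex sets, $m\ge1$. For $I\subseteq\{1,\dots,m\}$ let $U_I:=Z\setminus\bigcup_{k\in I}C_k$.
\begin{enumerate}[(a)]
\item Each $\conv(U_I)$ has $O((m\log R)^{n^2+n})$ vertices.
\item Only $O((m\log R)^{n^2+n})$ points occur as the lex-min point of a nonempty set $U_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the sets $C_k\cap Z$ matter, so we may assume that each $C_k$ is a grid polytope. Consider the following $m+2n$ convex functions: the distances to the sets $C_k$, and the functions $R+1\pm x_i$. By Observation~\ref{obs:cramer}, their nonzero values on $Z$ lie in $[2^{-J},2^J]$ for some integer $J=O(\log R)$. Let $\mathcal G$ consist of $\R^n$ and of the sets $\{x:f(x)\le2^j\}$, where $f$ is one of these functions and $j\in\{-J,\dots,J\}$. Then $|\mathcal G|=O(m\log R)$.

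Let $z\in Z$ and $y\in G(z)$. If $f(z)>0$ then $f(y)<2f(z)$, and convexity gives $f(2z-y)\ge2f(z)-f(y)>0$. Therefore
\begin{equation}\label{eq:reflect}
z\in U_I,\quad y\in G(z)\cap\Z^n\qquad\Longrightarrow\qquad 2z-y\in U_I.
\end{equation}

Let $z^1\prec\dots\prec z^N$ be the points to be counted, and let $y$ be an integer point of $G(z^i)\cap\conv\{z^i,\dots,z^N\}$. In case (a), both $y$ and $2z^i-y$ lie in $\conv(U_I)$ and their midpoint is a vertex, so $y=z^i$. In case (b), we have $y\succeq z^i$, while \eqref{eq:reflect} gives $2z^i-y\succeq z^i$; again $y=z^i$. Thus Lemma~\ref{lem:sequence} applies in both cases.
\end{proof}

A cover \emph{refines} another if each of its members is contained in a member of the other. A cover that refines a certificate is a certificate.

\begin{theorem}\label{thm:refine}
\mbox{}
\begin{enumerate}[(a)]
\item Every cover with at most $m$ members is refined by a cover consisting of at most $m$ grid polytopes, each with $O((m\log R)^{n^2+n})$ vertices.
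\item Any covers having $m$ members in total have a common refinement with $O((m\log R)^{n^2+n})$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let the members be $C_1,\dots,C_m$, with repetitions if necessary. Consider the covers $D_1,\dots,D_m$ in which each $D_k\subseteq C_k$ is empty or a grid polytope; one is given by $D_k=\conv(C_k\cap Z)$. Choose one that minimizes $\sum_k|D_k\cap Z|$. Fix $k$ and let $U:=Z\setminus\bigcup_{j\ne k}D_j$. Then $\conv(U)\subseteq D_k$, and replacing $D_k$ by $\conv(U)$ gives another such cover. By minimality $D_k=\conv(U)$, and Lemma~\ref{lem:uncovered}(a) bounds its number of vertices. Finally, discard the empty sets.

(b) Let $C_1,\dots,C_m$ be all the members. Call $I$ \emph{maximal} if it is inclusionwise maximal subject to $U_I\ne\emptyset$. For such an $I$, let $z_I$ be the lex-min point of $U_I$ and put $Q_I:=\bigcap_{k\notin I}C_k$. Maximality gives $I=\{k:z_I\notin C_k\}$. So $z_I$ determines $I$, and Lemma~\ref{lem:uncovered}(b) bounds the number of sets $Q_I$.

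Each given cover has a member containing $z_I$, and this member contains $Q_I$. Moreover, for $z\in Z$ the set $\{k:z\notin C_k\}$ is contained in some maximal $I$, and then $z\in Q_I$. Hence the sets $Q_I$ form a common refinement.
\end{proof}

\section{The algorithm}\label{sec:alg}

Each iteration covers $Z$ by polytopes and computes the lex-min point of $S$ in their union. If this point is integer, it is $x^*$. Otherwise it lies in the convex hull of at most $n+1$ integer points, which cannot all belong to one member of a certificate. These points are recorded and used to build the next cover.

We identify $w=(a,b)\in\R^{n+1}$ with the affine function $w(x)=ax+b$. For $X\subseteq Z$, the hyperplanes $\{w:w(x)=0\}$, $x\in X$, divide the cube $[-1,1]^{n+1}$ into full-dimensional polytopes, which we call the \emph{chambers} of $X$.

\begin{algorithm}[!ht]
\caption{Integer optimization by successive covers}\label{alg:main}
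\Input{$R$, the lattice basis, and an oracle for a compact set $S\subseteq B$.}
\Output{the lex-min point of $S\cap\Z^n$, or the statement that this set is empty.}
Set $X:=\emptyset$.\\
Compute the set $A$ of centroids of the chambers of $X$.\label{step:centroids}\\
Partition $Z$ into classes: $y$ and $y'$ are in the same class if $\{w\in A:w(y)\ge0\}=\{w\in A:w(y')\ge0\}$. Compute the vertices of the convex hull of each class.\label{step:classes}\\
For each nonempty set $Y$ of at most $n+1$ vertices from one class, compute the lex-min point of $S\cap\conv(Y)$. If all these sets are empty, report infeasibility.\label{step:query}\\
Let $\bar x$ be the least point found, and let $\bar Y$ be a set that produced it. If $\bar x\in\Z^n$, return $\bar x$.\\
Replace $X$ with $X\cup\bar Y$ and go to step~\ref{step:centroids}.
\end{algorithm}

The oracle may return irrational points. By \emph{oracle time} we mean running time in which one step is charged for computing the lex-min point of $S$ in a polytope, for comparing two such points, and for testing whether one is integer. All other work is counted in bit operations.

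\begin{theorem}\label{thm:main}
Let $n$ be fixed. For every compact $S\subseteq[-R,R]^n$, Algorithm~\ref{alg:main} returns the lex-min point of $S\cap\Z^n$ or correctly reports infeasibility. It performs $O((\kappa\log R)^{n^3+n^2+1})$ iterations. Its number of calls and its oracle time are polynomial in $\kappa$ and $\log R$.
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem, the polytopes of step~\ref{step:query} cover $Z$. Hence a report of infeasibility is correct, and otherwise $\bar x\preceq x^*$. If $\bar x$ is integer then $\bar x=x^*$. If not, then $\bar x\in S^\prec$.

Apply Theorem~\ref{thm:refine}(a) to a smallest certificate, and describe the resulting polytopes as in Observation~\ref{obs:cramer}. Let $\mathcal H$ be the set of functions $h(x)=ax+b+\frac12$, where $ax+b\ge0$ ranges over all the inequalities used. Then $|\mathcal H|=O(\kappa(\kappa\log R)^{n^3+n^2})$. For $h\in\mathcal H$ define
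\[\Delta_h(X):=\{w\in[-1,1]^{n+1}:h(x)w(x)\ge0\mbox{ for all }x\in X\}.\]

\noindent{\bf Claim 1:} {\em For every $X\subseteq Z$, the set $\Delta_h(X)$ is a chamber of volume at least $R^{-O(1)}$.}

\noindent We have $|h|\ge\frac12$ on $Z$. Let $w_h$ be the positive multiple of $h$ whose largest coefficient has absolute value $\frac12$. Then $|w_h|\ge R^{-O(1)}$ on $Z$. So every $w$ in some cube of side $R^{-O(1)}$ centered at $w_h$ has the sign of $h$ at all points of $Z$. This cube lies in $\Delta_h(X)$, which proves Claim 1.
\smallskip

\noindent{\bf Claim 2:} {\em In every iteration but the last, some $h\in\mathcal H$ satisfies $\vol\Delta_h(X\cup\bar Y)\le(1-1/e)\vol\Delta_h(X)$.}

\noindent Pick $y\in\bar Y$ and a polytope $D$ of the certificate containing $y$. Since $\bar x\in S^\prec\cap\conv(\bar Y)$, some $y'\in\bar Y$ lies outside $D$. Thus $h(y)>0>h(y')$ for some $h\in\mathcal H$.

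Let $\bar w\in A$ be the centroid of $\Delta_h(X)$. As $y$ and $y'$ are in the same class, either $\bar w(y)<0$ or $\bar w(y')\ge0$. So $h(u)\bar w(u)\le0$ for some $u\in\{y,y'\}$. It follows that $\Delta_h(X\cup\bar Y)$ lies in the halfspace $\{w:h(u)w(u)\ge h(u)\bar w(u)\}$. By Gr\"unbaum's theorem~\cite{Grunbaum}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. This proves Claim 2.
\smallskip

The sets $\Delta_h(X)$ never grow. By the two claims, there are $O(|\mathcal H|\log R)$ iterations.

It remains to bound the work in one iteration. The set $X$ gains at most $n+1$ points per iteration. In fixed dimension, a hyperplane arrangement has polynomially many faces and can be constructed in polynomial time. Hence the chambers, and by triangulation their centroids, are computed in time polynomial in $|X|$ and $\log R$. The possible sign patterns in step~\ref{step:classes} are read from the arrangement of the functions in $A$. After clearing denominators, $w(y)<0$ becomes $w(y)\le-1$ for integer $y$. So each class is the set of integer points of a rational polytope of polynomial size. In fixed dimension, the vertices of the integer hull of a rational polytope can be listed in polynomial time~\cite{CHKM,Hartmann}. Step~\ref{step:query} therefore involves polynomially many sets $Y$.
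\end{proof}

Together with Proposition~\ref{prop:kappa}, this gives the comparison announced in the introduction.

\begin{corollary}\label{cor:competitive}
Let $n$ be fixed. If some oracle algorithm solves the instance $S$ with $N$ calls, then Algorithm~\ref{alg:main} solves it in oracle time polynomial in $N+1$ and $\log R$.
\end{corollary}

\begin{remark}\label{rem:turing}
Suppose that $S$ is given by a Boolean combination of polynomial inequalities with integer coefficients, in dense encoding. The operations charged as one step then reduce to deciding first-order sentences over the reals with a bounded number of variables (with bisection for the integrality test). This takes polynomial time~\cite{Renegar}. So the bit complexity of Algorithm~\ref{alg:main} is polynomial in $\kappa$ and the input size.
\end{remark}

\section{Halving and the number of oracle calls}\label{sec:calls}

We now count only calls, and determine the order of magnitude of the best exponent of $\kappa$.

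\subsection{An upper bound}

An \emph{$m$-candidate} is a cover by at most $m$ grid polytopes that obey the vertex bound of Theorem~\ref{thm:refine}(a). A candidate is specified by listing vertices, so the logarithm of the number of $m$-candidates is $O((m\log R)^{n^2+n+1})$. A candidate \emph{covers} a point of $\R^n$ if one of its members contains the point.

\begin{lemma}\label{lem:majority}
For every nonempty set $\mathcal V$ of $m$-candidates there is a cover with $O((m\log^2R)^{n^2+n})$ members such that every point of every member is covered by at least half of the candidates in $\mathcal V$.
\end{lemma}

\begin{proof}
Call a point \emph{light} if fewer than half of the candidates in $\mathcal V$ cover it. The arrangement of all hyperplanes with coefficients as in Observation~\ref{obs:cramer} has at most $2^t$ relatively open faces, for some positive integer $t=O(\log R)$. Points in the same face lie in the same grid polytopes.

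Draw $t$ candidates from $\mathcal V$ uniformly and independently. A face of light points is covered by all of them with probability less than $2^{-t}$. So for some draw no light point is covered by all $t$ candidates. Take their common refinement from Theorem~\ref{thm:refine}(b).
\end{proof}

\begin{algorithm}[!ht]
\caption{Test$(z,m)$, for $z\in Z$ and an integer $m\ge1$}\label{alg:test}
Set $W:=\{y\in Z:y\preceq z\}$ and let $\mathcal V$ be the set of all $m$-candidates.\\
If $W=\emptyset$, the test succeeds. Otherwise, if $\mathcal V=\emptyset$, the test fails.\label{step:stop}\\
In the cover of Lemma~\ref{lem:majority}, choose a member $Q$ containing the most points of $W$. Call the oracle on $\conv(Q\cap W)$ with any objective.\\
If a point is returned, delete from $\mathcal V$ all candidates that cover it. Otherwise replace $W$ with $W\setminus Q$. Go to step~\ref{step:stop}.
\end{algorithm}

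\begin{theorem}\label{thm:upper}
For fixed $n$ there is an oracle algorithm, with no bound claimed on its running time, that makes $O(\kappa^{n^2+n+1}(\log R)^{2n^2+2n+2})$ calls on every instance.
\end{theorem}

\begin{proof}
Let $p$ be the bound of Lemma~\ref{lem:majority}. Each call in Algorithm~\ref{alg:test} removes at least half of $\mathcal V$ or at least a fraction $1/p$ of $W$. Hence a test makes $O(m^{n^2+n+1}(\log R)^{2n^2+2n+1})$ calls.

Only points outside $S$ are removed from $W$, so success implies $z\prec x^*$. Conversely, suppose that $z\prec x^*$ and $m\ge\kappa$. Every returned point $s$ satisfies $s\preceq z$, and so lies in $S^\prec$. By Theorem~\ref{thm:refine}(a), some $m$-candidate is a certificate. It is never deleted, and therefore the test succeeds.

List $Z$ as $y^1\prec\dots\prec y^N$. Regard the test as successful at index $0$ and unsuccessful at index $N+1$. For $m=1,2,4,\dots$ proceed as follows. By bisection, using $O(\log R)$ tests, find $j$ such that the test succeeds at index $j$ and fails at index $j+1$. If $j=N$, report infeasibility. Otherwise ask whether $y^{j+1}\in S$, and return this point if so. Any output is correct, and there is an output as soon as $m\ge\kappa$. Summing over $m$ gives the bound.
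\end{proof}

\subsection{A lower bound}

A finite set $H\subseteq\Z^d$ is \emph{$m$-isolated} if all its points are vertices of $\conv(H)$, and $\Z^d\setminus H$ is contained in the union of $m$ convex sets disjoint from $H$. Above each point of such a set one can hide a point of $S$ without making $\kappa$ large.

\begin{lemma}\label{lem:adversary}
Let $H\subseteq\Z^{n-1}\cap[-R,R]^{n-1}$ be $m$-isolated, with $|H|\le2R+1$. For every oracle algorithm there are an instance with $\kappa\le m+2$ and valid answers on which the algorithm makes at least $|H|$ calls.
\end{lemma}

\begin{proof}
Start with $T:=H\times\{-R+\frac12,-R+\frac32,\dots,R-\frac12\}$, and answer each call as for the current set $T$. When a point $(z,t)$ is returned, delete from $T$ all other points above $z$. A returned point is never deleted. Stop after $|H|$ calls, or earlier if the algorithm ends, and let $S$ be the set of returned points. All the answers given are valid for $S$.

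Suppose that the algorithm ends after fewer than $|H|$ calls. Then for some $z\in H$ no point above $z$ has been deleted. Each free region is convex and avoids these points, so it contains at most one of the $2R+1$ points of $Z$ above $z$. Hence some $y\in Z$ lies in no free region. The run is then valid both for $S$, which has no integer point, and for $S\cup\{y\}$. This is a contradiction.

To bound $\kappa(S)$, choose $f:H\to\Z$ with $S\subseteq\{(z,f(z)+\frac12):z\in H\}$. Take the sets $C\times\R$, where $C$ ranges over the $m$ sets isolating $H$, together with
\[\conv\{(z,t):z\in H,\ t\le f(z)\},\qquad\conv\{(z,t):z\in H,\ t\ge f(z)+1\}.\]
These sets cover $Z$. They avoid $S$, the last two because each $z\in H$ is a vertex of $\conv(H)$.
\end{proof}

\begin{lemma}\label{lem:isolated}
For $1\le d\le n$ and every integer $k\ge2$, there is an $O(k)$-isolated set of $k^{\floor{d^2/4}}$ points in $\Z^d$ whose coordinates have absolute value at most $k^{O(1)}$.
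\end{lemma}

\begin{proof}
For $d=1$ take $\{0\}$. Let $d\ge2$, put $r:=\floor{d/2}$, and let $H'$ be the set constructed in dimension $d-1$. We place $k^r$ copies of $H'$ on disjoint faces of a polytope. This suffices, since $\floor{(d-1)^2/4}+r=\floor{d^2/4}$.

Translate $H'$ so that its coordinates are positive. Choose an integer $q$, with $2\le q\le k^{O(1)}$, larger than the coordinate sum of each of its points. By appending the coordinate $q-\sum_iy_i$, we view $H'$ as a subset of
\[F:=\{y\in\R^d:y\ge\mathbf1,\ y_1+\dots+y_d=q\}.\]
The other integer points of $F$ are covered by $O(k)$ convex sets $C'_\ell\subseteq F$ disjoint from $H'$.

Write $x\in\R^d$ as $(s_1,t_1,\dots,s_r,t_r)$, followed by $x_d$ if $d$ is odd. For $\alpha\in\Z$ let $w_\alpha(s,t):=t-\alpha s+\alpha(\alpha+1)/2$. For $a\in\{4q,8q,\dots,4kq\}^r$ define
\[\varphi_a(x):=\bigl(w_{a_1}(s_1,t_1),\,w_{a_1+1}(s_1,t_1),\dots,w_{a_r}(s_r,t_r),\,w_{a_r+1}(s_r,t_r)\bigr),\]
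again followed by $x_d$ if $d$ is odd. Each $2\times2$ block has determinant 1, so the affine map $\varphi_a$ is a bijection of $\Z^d$. Let $\pi_a(x)$ be the sum of the entries of $\varphi_a(x)$, and let $F_a:=\varphi_a^{-1}(F)$.

Let $\pi(x):=\sum_i(2t_i-s_i+1)$, plus $x_d$ if $d$ is odd. Since $w_\alpha+w_{\alpha+1}=2t-(2\alpha+1)s+(\alpha+1)^2$, we have $\pi_a\equiv\pi\pmod q$ on $\Z^d$ for all $a$. We work in
\[\Lambda:=\{x\in\Z^d:\pi(x)\equiv0\pmod q\}.\]
Replacing the coordinate $s_1$ by $\pi(x)/q$ is an affine bijection that maps $\Lambda$ onto $\Z^d$. It is therefore enough to find a suitable set in $\Lambda$.
\smallskip

\noindent{\bf Claim:} {\em If $x\in F_a$ and $b\ne a$, then $\varphi_b(x)\ge\mathbf1$ and $\pi_b(x)>q$.}

\noindent The entries of $\varphi_b(x)$ agree with those of $\varphi_a(x)$, except in the blocks with $b_i\ne a_i$. In such a block they have the form $w_{\alpha+j}$, where $\alpha=a_i$ and $|j|\ge4q-1$. As $w_\alpha,w_{\alpha+1}\in[1,q]$ at this point,
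\[w_{\alpha+j}=w_\alpha+j(w_{\alpha+1}-w_\alpha)+\frac{j(j-1)}2\ge|j|\left(\frac{|j|-1}2-q\right)\ge|j|>q.\]
This proves the claim.
\smallskip

Thus $\pi_a\ge q$ on $\bigcup_bF_b$, with equality exactly on $F_a$. It follows that $H:=\bigcup_a\varphi_a^{-1}(H')\subseteq\Lambda$ has $k^r|H'|$ points, all of them vertices of $\conv(H)$. Their coordinates are bounded by $k^{O(1)}$. Consider the following $O(k)$ convex sets:
\begin{enumerate}[(i)]
\item the halfspaces on which an entry of some $\varphi_a$ is at most 0 (there are at most $dk$ of them);
\item the set $\{x:\pi_a(x)>q\mbox{ for all }a\}$;
\item the sets $\conv\bigl(\bigcup_a\varphi_a^{-1}(C'_\ell)\bigr)$.
\end{enumerate}
The sets in (i) and (ii) avoid every $F_a$. A set in (iii) meets the hyperplane $\pi_a=q$ exactly in $\varphi_a^{-1}(C'_\ell)$. So all the sets avoid $H$.

Finally, let $x\in\Lambda$ lie outside the sets in (i) and (ii). Then $\varphi_a(x)\ge\mathbf1$ and $\pi_a(x)\le q$ for some $a$. Being a positive multiple of $q$, the number $\pi_a(x)$ equals $q$. So $\varphi_a(x)$ is an integer point of $F$, and $x$ lies in $H$ or in one of the sets in (iii).
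\end{proof}

\begin{theorem}\label{thm:lower}
Fix $n\ge3$. For every integer $k\ge2$ there is $R\le k^{O(1)}$ such that every oracle algorithm, for some valid answers, makes at least $k^{\floor{(n-1)^2/4}}$ calls on some instance with $\kappa=O(k)$. Consequently, a bound of $O(\kappa^\alpha(\log R)^\beta)$ calls on all instances requires $\alpha\ge\floor{(n-1)^2/4}$.
\end{theorem}

\begin{proof}
Take $H$ from Lemma~\ref{lem:isolated} with $d=n-1$. Choose $R\le k^{O(1)}$ that bounds $|H|$ and the coordinates of its points, and apply Lemma~\ref{lem:adversary}. For the last statement, let $k\to\infty$.
\end{proof}

\begin{remark}
The dependence on $R$ cannot be removed. The set $H=\{(x,y)\in\Z^2:x^2-3y^2=1,\ 0<x\le R\}$ has $\Theta(\log R)$ points, given by $x+y\sqrt3=(2+\sqrt3)^j$ with $j\in\Z$. It is isolated by the four convex sets $x\le\sqrt3y$, $x\le-\sqrt3y$, $x\ge\sqrt{2+3y^2}$ and $x>R$. By Lemma~\ref{lem:adversary}, for $n=3$ the instances with $\kappa\le6$ require $\Omega(\log R)$ calls in the worst case.
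\end{remark}

\section{Comparison with lex-cuts and with methods for structured sets}\label{sec:comp}

By Corollary~\ref{cor:competitive}, Algorithm~\ref{alg:main} is never more than polynomially worse than the algorithm of~\cite{CDDR}. It can be exponentially better.

\begin{proposition}
Let $S:=\{x\in[-R,R]^2:x_1=\frac12\mbox{ or }x_2=\frac12\}$. Then $\kappa(S)\le4$, but the cutting plane algorithm of~\cite{CDDR} adds at least $R$ inequalities on $S$, even if a new lattice basis may be chosen at every step.
\end{proposition}

\begin{proof}
The four open quadrants at $p:=(\frac12,\frac12)$ form a certificate.

Let $S'$ be the current relaxation and $\bar x$ its lex-min point. In the plane, each inequality added in~\cite{CDDR} has one of two forms. The first is $gx\ge\ceil{\min_{y\in S'}gy}$, with $g$ a basis vector. The second, after an integer translation that makes $c^2x\ge0$ valid for $S'$, is
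\[\delta\,c^1x+c^2x\ge\delta\,(c^1\bar x+1),\qquad\delta:=\ceil{c^2\bar x};\]
here we put $g:=c^1$. In both cases, the inequality holds for all $x\in S'$ with $gx\ge\min_{y\in S'}gy+1$.

For $r=0,\dots,R-1$ let $\Gamma_r:=\{x\in S:\|x-p\|_\infty\le r\}$. The minimum of $gx$ over $\Gamma_r$ is $gp-r\|g\|_\infty$, and $\|g\|_\infty\ge1$. So if $r\ge1$ and $\Gamma_r\subseteq S'$, then $\Gamma_{r-1}$ satisfies the next inequality. After $R-1$ inequalities the relaxation is therefore still nonempty. As $S$ has no integer point, the algorithm has not stopped.
\end{proof}

Next we show that several kinds of structure force $\kappa$ to be small. Algorithm~\ref{alg:main} profits from them without being told that they are present. Part (a) includes the subdivisions of~\cite{DHWZ,HG}. The localization used for part (c) is of the type found in~\cite{CHKM,AH}.

\begin{proposition}\label{prop:classes}
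Let $S\subseteq B$ be compact.
\begin{enumerate}[(a)]
\item If there is a cover with $m$ members such that, for each member $P$, either $P\cap S$ or $P\setminus S$ is convex, then $\kappa(S)\le2^nm+1$.
\item If $S$ is a finite union of compact sets $S_i$ and $m=\sum_i\kappa(S_i)$, then $\kappa(S)=O((m\log R)^{n^2+n})$.
\item If $S$ is defined by $m$ linear inequalities and one quadratic inequality $f(x)\le0$, then $\kappa(S)$ is bounded by a polynomial in $m$ and $\log R$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use $\{x:x\succeq x^*\}$, and use $P\setminus S$ whenever it is convex. If instead $P\cap S$ is convex, let $P':=\conv\{z\in P\cap Z:z\prec x^*\}$. The compact convex set $P'\cap S$ has no integer point. So for every integer $z\in P'$ there is a halfspace $H_z\supseteq P'\cap S$ that excludes $z$. Doignon's theorem~\cite{Doignon} states that a finite family of convex sets with no common integer point has at most $2^n$ members with no common integer point. Applied to $P'$ and the $H_z$, it shows that at most $2^n$ of the sets $P'\setminus H_z$ cover $P'\cap\Z^n$. These sets are convex and avoid $S$.

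(b) We have $S^\prec\subseteq\bigcup_iS_i^\prec$, so a common refinement of certificates for the $S_i$ is a certificate for $S$. Apply Theorem~\ref{thm:refine}(b).

(c) We use two claims.
\smallskip

\noindent{\bf Claim 1:} {\em There are constants $K,\eta>0$ with the following property for $1\le d\le n$. If a polynomial $f$ of degree at most two is nonpositive at the vertices of a $d$-simplex $\Delta\subseteq\R^d$, then it is nonpositive on a translate of $\eta\Delta$ contained in $\Delta+K(\Delta-\Delta)$.}

\noindent By affine invariance we may fix $\Delta$. Suppose that $f_j$ is a counterexample for $K=j$ and $\eta=1/j$, for every $j$. After normalization, a subsequence converges to a nonzero polynomial $f$ that is nonpositive at the vertices. This $f$ is nowhere negative, since otherwise the late terms of the subsequence would be negative on a fixed ball. The zeros of a nonnegative polynomial of degree at most two form an affine subspace. Here they include the vertices of $\Delta$, so $f=0$. This contradiction proves Claim 1.
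\smallskip

\noindent{\bf Claim 2:} {\em Let $P$ be a simplex with vertices in $Z$ such that $f>0$ on $P\cap\Z^n$. Then $P\cap\Z^n$ is covered by convex sets on which $f>0$, whose number is polynomial in $\log R$.}

\noindent We use induction on $d=\dim P$, the case $d=0$ being trivial. A \emph{slice} is a polytope in $P$ of dimension less than $d$, defined by $O(1)$ inequalities. By Lemma~\ref{lem:uncovered}(a) and Carath\'eodory's theorem, the integer hull of a slice is a union of polynomially many simplices with vertices in $Z$. So induction takes care of any slice, and in particular of the facets of $P$.

The barycentric coordinates $\lambda_i$ of the remaining integer points are at least $R^{-O(1)}$. With $\theta:=K/(K+1)$, these points lie in $O((\log R)^{d+1})$ cells
\[M=\{x\in P:\theta^{j_i+1}\le\lambda_i(x)\le\theta^{j_i},\ i=0,\dots,d\},\qquad j_i\in\Z.\]
Each cell satisfies $M+K(M-M)\subseteq P$. Let $N:=\{x\in M:f(x)\le0\}$. If $N$ lies in a hyperplane of the affine hull of $P$, then $M$ is the union of a slice and two convex sets on which $f>0$.

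Otherwise, let $\Delta$ be a $d$-simplex of maximum volume with vertices in $N$, so that $N$ lies in a translate of $-d\Delta$. By Claim 1, $f\le0$ on a translate of $\eta\Delta$ in $P$, which therefore has no integer point. By the flatness theorem (see~\cite{Barvinok}), this translate has lattice width $O(1)$ in the affine hull of $P$, and hence so does $N$. Thus some affine function $\pi$, nonconstant on $P$ and integer on $P\cap\Z^n$, maps $N$ into an interval $[\alpha,\beta]$ of length $O(1)$. The integer points of $M$ are covered by $M\cap\{\pi<\alpha\}$, $M\cap\{\pi>\beta\}$ and $O(1)$ slices. This proves Claim 2.
\smallskip

Now take $\{x:x\succeq x^*\}$ and the $m$ open halfspaces on which a linear inequality is violated. By Lemma~\ref{lem:uncovered}(a), the convex hull of the points of $Z$ left uncovered is a union of polynomially many simplices with vertices in $Z$. Claim 2 applies to each of them.
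\end{proof}

By Remark~\ref{rem:turing}, Algorithm~\ref{alg:main} thus runs in polynomial time, for fixed $n$, on compact convex semialgebraic sets and on polytopes from which finitely many open convex semialgebraic sets have been removed. The same holds for polytopes with one quadratic constraint, and bisection on the objective value then recovers polynomial-time integer quadratic minimization over polytopes~\cite{AH}. These cases are meant to illustrate the scope of Theorem~\ref{thm:main}; we do not claim to improve the running times of specialized algorithms.

\section{Concluding remarks}\label{sec:conc}

Lexicographic rules are used in~\cite{CDDR} to obtain finite convergence. Here the requirement to return the lex-min solution has a different role: without it, Corollary~\ref{cor:competitive} would fail for every algorithm. Let $c=(1,0)$, let $T:=\{(0,t+\frac12):t=-R,\dots,R-1\}$, and let $S_j:=T\cup\{(0,j)\}$ for $j=-R,\dots,R$. A procedure that may return any optimal solution, and happens to test $(0,j)$ first, solves $S_j$ with two calls. However, if calls are answered as for $T$, each free region contains at most one point $(0,j)$. So every fixed procedure needs at least $2R$ calls on some $S_j$.

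The proof of Theorem~\ref{thm:main} uses only that $\prec$ is a total order on $S$ whose least point in a polytope can be computed. It therefore extends to nonlinear objectives and to continuous variables. Given a compact set $\tilde S\subseteq B\times\R^p$ and a continuous objective $f$, let $S$ be the projection of $\tilde S$ onto $B$. Order $S$ by $\min\{f(x,y):(x,y)\in\tilde S\}$, breaking ties lexicographically, and define $\kappa$ from this order. Algorithm~\ref{alg:main} then solves the mixed integer problem with a number of continuous subproblems polynomial in $\kappa$ and $\log R$, whatever $p$ is. We do not claim Proposition~\ref{prop:kappa} in this setting.

The degree of the polynomial in Theorem~\ref{thm:main} is large, and Theorem~\ref{thm:lower} shows that it must grow at least quadratically with $n$. We leave two questions open. The first is the exact exponent of $\kappa$, for which our bounds differ asymptotically by a factor of four. The second is whether an exponent of order $n^2$ for the number of calls can be achieved together with polynomial oracle time.

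\end{document}
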